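# On Ranking Abductive Explanations for Decision Trees: Approximate Weight Order in ETH-Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance may have exponentially many sufficient reasons given a decision tree $T$, so an explainee who has weighted the features would like to receive the light ones first. Finding the lightest is NP-hard, so the order must be approximate. We show that such an order can be obtained within the time bound of unordered hypergraph dualization. For every fixed $\varepsilon>0$, a deterministic algorithm lists all sufficient reasons so that none is heavier than a later one by more than a factor $O(\log^{3/2+\varepsilon}|T|)$. It produces the first $k$ in time $N^{O(\sqrt{\log N/\log\log N})}$, where $N=|T|+k$, up to a factor polynomial in the bit length of the weights. Under the Exponential Time Hypothesis (ETH), the exponent is optimal up to a constant, even if an exponential factor is tolerated in the order. A logarithmic factor, the best possible in quasi-polynomial time unless NP has quasi-polynomial algorithms, is obtained in time $N^{O(\log N)}$. The algorithms apply to the minimal transversals of any hypergraph, hence to majoritary reasons for random forests with a bounded number of trees.

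## 1 Introduction

An abductive explanation is a part of an instance that forces the prediction made for it [Ignatiev *et al.*, 2019]. The irredundant ones are called *sufficient reasons* [Darwiche and Hirth, 2020]. For random forests, *majoritary reasons* offer a tractable substitute, and the two notions agree on single trees [Audemard *et al.*, 2022b].

Because reasons can be very numerous, Audemard *et al.* [2022a] proposed to select them using a model of the explainee. In their cardinal model, each feature has a weight and lighter reasons are preferred. They obtain the minimum-weight reasons from a MaxSAT solver, blocking each answer before asking for the next. Their motivation is that the preferred reasons may be within reach when the full set is not. This paper studies the corresponding complexity question: *how much time is needed to produce the $k$ best reasons, at least approximately, as a function of $k$ and of the size of the classifier?*

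The standard methods do not answer it. Listing all reasons and sorting them can take exponential time even for $k=1$. Blocking clauses destroy the covering structure on which approximation algorithms rely. The partitioning method of Lawler [1972] ranks all abductive explanations, so it may return exponentially many redundant copies of one reason before reaching another.

For a decision tree, sufficient reasons are the minimal transversals of a hypergraph, and listing them is a dualization problem [de Colnet and Marquis, 2022]. Without weights, the complexity of dualization was settled very recently. The bound $N^{O(\log N/\log\log N)}$ of Fredman and Khachiyan [1996] was improved to $N^{O(\sqrt{\log N/\log\log N})}$ [arXiv:2612.11633], matching a lower bound under ETH [Kobayashi *et al.*, 2026].

With weights, less is known. Ajami and Cohen [2019] list all transversals in logarithmically approximate order with polynomial delay, but that time guarantee does not extend to minimal transversals. Kobayashi *et al.* [2020] enumerate the light minimal transversals approximately when edges have bounded size. We know of no earlier quasi-polynomial bound with a polylogarithmic factor for arbitrary hypergraphs.

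Our main result is such a bound, with the optimal exponent. The plan of fixing vertices by a multiplicative-weights vote and recording the departures from it comes from [arXiv:2612.11633], and no novelty is claimed for the unweighted case. Weights create a new difficulty: a vertex may be indispensable only because replacing it is expensive, and then no single edge witnesses its role. We first make all previously listed reasons very light. Dual solutions of the covering program can then stand in for the missing edges.

Section 2 gives the background. Section 3 defines ranked enumeration and states the upper bounds, and Section 4 proves the main one. Lower bounds are in Section 5, and Section 6 concludes.

## 2 Decision Trees, Random Forests and Transversals

An instance $\boldsymbol{x}\in\{0,1\}^n$ is identified with the set $t_{\boldsymbol{x}}$ of literals it satisfies. A *decision tree* $T$ tests Boolean variables, at most once per path, and has leaves labeled 0 or 1. Its size $|T|$ is its number of nodes. Negating the paths to its 0-leaves gives an equivalent set of clauses $\mathtt{CNF}(T)$. A *random forest* $F=\{T_1,\dots,T_m\}$ outputs 1 when more than half of its trees do, and $|F|=\sum_i|T_i|$. We consider positive instances. For negative ones, the leaf labels are exchanged first.

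**Definition 1** *A* majoritary reason *for $\boldsymbol{x}$ given $F$ is an inclusion-minimal term $t\subseteq t_{\boldsymbol{x}}$ that implies at least $\lfloor m/2\rfloor+1$ trees of $F$. When $F=\{T\}$, it is a* sufficient reason *for $\boldsymbol{x}$ given $T$.*

A *hypergraph* $\mathcal H$ is a family of subsets (*edges*, possibly repeated) of a finite set $V$ of *vertices*. A *transversal* is a set meeting every edge. Each vertex $v$ of a minimal transversal $S$ has a *private edge* $E$, meaning that $E\cap S=\{v\}$.

**Proposition 1** *The majoritary reasons for $\boldsymbol{x}$ given $F$ are the minimal transversals of a hypergraph with at most $|F|$ vertices and $|F|^{\lceil m/2\rceil}$ edges, computable in time $|F|^{O(m)}$.*

*Proof.* The vertices are the literals of $t_{\boldsymbol{x}}$ whose variables occur in $F$. A term $t\subseteq t_{\boldsymbol{x}}$ fails to imply $T_i$ exactly when it is disjoint from $c\cap t_{\boldsymbol{x}}$ for some $c\in\mathtt{CNF}(T_i)$. It misses the majority exactly when this happens for $\lceil m/2\rceil$ trees. Take as edges all unions of $\lceil m/2\rceil$ such sets coming from distinct trees. ∎

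We assume that $\mathcal H$ has at least one edge, the other case being trivial. Vertices have nonnegative rational weights $w(v)$, extended additively to sets. Logarithms are in base 2, and

$$\rho=\sum_{i=1}^{|\mathcal H|}\frac1i\le 1+\ln|\mathcal H|.$$

A *fractional transversal in $U$* is a map $z:U\to\mathbb R_{\ge0}$ whose values sum to at least 1 on every edge. Its weight is $\sum_v z(v)w(v)$. For a distribution $\mu$ over sets, $\mu(v)$ is the probability that the random set contains $v$.

**Lemma 1** *Let $U\subseteq V$.*

1. *If there is a fractional transversal in $U$ of weight at most $b$, the greedy algorithm finds in polynomial time a transversal $\mathrm{greedy}(U)\subseteq U$ of weight at most $\rho b$.*
2. *If $U$ contains no transversal of weight at most $\rho$, there is a distribution $\mu$ over edges with $\mu(v)\le w(v)$ for all $v\in U$.*

*Proof.* Item 1 is the theorem of Chvátal [1979]. For item 2, if some edge avoids $U$, put all the probability on it. Otherwise, by item 1, the fractional optimum exceeds 1. By linear programming duality, the edges can be given nonnegative values of total more than 1 so that those containing any $v\in U$ total at most $w(v)$. Normalize these values. ∎

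## 3 On Ranked Enumeration of Reasons

As in [Audemard *et al.*, 2022a], the explainee supplies positive integer weights. We use the notion of approximate order that originates in [Fagin *et al.*, 2003].

**Definition 2** *An enumeration of all minimal transversals (or of all reasons), without repetition, is* $\sigma$-ranked *if $w(S)\le\sigma\,w(S')$ whenever $S$ precedes $S'$.*

In particular, for every $k$, the $k$-th output weighs at most $\sigma$ times the $k$-th smallest weight. The *time for $k$ outputs* is the time until the $k$-th output, or until termination if there are fewer. All time bounds omit a factor polynomial in the bit length of the weights.

**Theorem 1** *Fix $0<\varepsilon<1/2$. A deterministic algorithm produces a $(2+\rho^{3/2+\varepsilon})$-ranked enumeration of the minimal transversals of any weighted hypergraph. Its time for $k$ outputs is $N^{O(\sqrt{\log N/\log\log N})}$, where $N=|V|+|\mathcal H|+k$.*

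Proposition 1 transfers this to explanations.

**Corollary 1** *Fix $\varepsilon>0$ and $m$. The majoritary reasons for an instance given a forest $F$ of $m$ trees have an $O(\log^{3/2+\varepsilon}|F|)$-ranked enumeration whose time for $k$ outputs is $N^{O(\sqrt{\log N/\log\log N})}$, where $N=|F|+k$. For $m=1$, this lists the sufficient reasons given a decision tree.*

If the explainee also forbids some features, it is enough to delete their vertices.

**Finding one more reason.** Let $\mathcal L$ be a list of transversals, called its *members*. A set is *free* if it contains no member. A *$\sigma$-extension algorithm* receives $\mathcal H$, $w$, $\mathcal L$ and a budget $B>0$. It either fails or returns a free transversal of weight at most $\sigma B$. It must not fail if a free transversal of weight at most $B$ exists.

**Lemma 2** *A $\sigma$-extension algorithm yields a $\sigma$-ranked enumeration, with $O(1+\log w(V))$ calls per output.*

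*Proof.* Let $\mathcal L$ hold the previous outputs, so that every unlisted minimal transversal is free. If the call with $B=w(V)$ fails, stop. Otherwise, bisection finds an integer $B\ge1$ such that the call for $B$ succeeds and either $B=1$ or the call for $B-1$ fails. Every unlisted minimal transversal then weighs at least $B$. Output any minimal transversal inside the answer for $B$. It is free, hence new. ∎

Below, to *guess* means to try all possibilities. Every candidate answer is checked, so wrong guesses only cost time.

**A slower algorithm with a logarithmic factor.** A halving argument familiar from dualization [Boros and Makino, 2009] already combines well with the greedy algorithm.

**Proposition 2** *There is a deterministic $\rho$-ranked enumeration whose time for $k$ outputs is $N^{O(\log N)}$, where $N=|V|+|\mathcal H|+k$.*

*Proof.* Let $S$ be a free minimal transversal of weight at most $B$. Start from $C=V$. While $C$ contains members, guess which of the following cases applies.

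- Some $v\in S$ lies in at most half of these members. Guess $v$ and a private edge $E$, and delete $E\setminus\{v\}$ from $C$. Every remaining member meets $E$, so it contains $v$.
- Some $v\notin S$ lies in more than half of them. Guess it and delete it.
- Otherwise, $S$ is the set of vertices lying in more than half of them. Return it.

There are at most $1+\log N$ deletion steps, each with $O(N^2)$ options. If the loop ends without returning, then $C$ is free and contains $S$, and we return $\mathrm{greedy}(C)$. Apply Lemma 2. ∎

## 4 On Computing the Next Reason

We now construct the extension algorithm for Theorem 1. Let $N\ge|V|+|\mathcal H|+|\mathcal L|$, and put

$$h=\lceil\log N\rceil,\qquad \chi=\sqrt{h/\log h},\qquad \Lambda=2^{\lceil h/\chi\rceil},$$

$$\delta=1/\lceil h^{\varepsilon/2}\rceil,\qquad g=\lceil h^{1/2-\varepsilon}\rceil/\delta .$$

By increasing $N$ to a constant depending on $\varepsilon$ if necessary, we assume $\delta\le1/100$. Then $h\ge100$ and $\rho\le h$. The time allowed is $2^{O(h\chi)}$. From now on, $n$ denotes the number of vertices, which are kept in a fixed order.

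### 4.1 Making the Listed Reasons Light

The first step removes the members that have much weight outside the target. The others become light once a cheap set of vertices is given weight zero.

We use the following special case of the main theorem of Gopalan *et al.* [2018]. For all $M,n,\eta$, there is an explicit generator with values in $\{1,\dots,M\}^n$ and seed length

$$O\big(\log(Mn/\eta)\,(\log\log(Mn/\eta))^2\big)$$

under which every product set $A_1\times\dots\times A_n$ has probability within $\eta$ of its uniform probability.

**Lemma 3** *In time $2^{O(h\chi)}$ one can list pairs $(Z,W)$ of vertex sets with the following property. For every $S$ with $w(S)\le B$, some pair satisfies $Z\cap S=\emptyset$, $w(W)\le2B$, and $w(R\setminus W)\le B/g$ for every member $R$ disjoint from $Z$.*

*Proof.* Call a member $R$ *far* if $w(R\setminus S)\ge B/(2g)$. Let $\kappa=2g(h+1)$, and put each $v$ in $Z$ independently with probability $1-2^{-\kappa w(v)/B}$. Then $Z$ avoids $S$ with probability at least $2^{-\kappa}$. Conditioned on this, it avoids a given far member with probability at most $2^{-h-1}$. Hence

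$$\Pr[Z\cap S=\emptyset]-\sum_{R\text{ far}}\Pr[Z\cap(S\cup R)=\emptyset]\ \ge\ 2^{-\kappa-1}.\tag{1}$$

Let $\eta=2^{-\kappa-h-4}$ and $M=2n/\eta$. Approximate each inclusion probability within $\eta/n$ by a multiple of $1/M$, and draw $Z$ from the generator by thresholding its coordinates. All events in (1) are product sets, so each probability changes by at most $2\eta$. The left side of (1) stays positive. Thus some seed gives a set $Z$ that avoids $S$ and meets every far member. The seed length is $O(gh\log^2h)=O(h\chi)$.

For each seed, start with $W=\emptyset$. While some member $R$ disjoint from $Z$ has $w(R\setminus W)>B/g$, add $R$ to $W$. For the right seed none of these members is far, so at least half of the weight added at each step lies in $S$. Therefore $w(W)\le2B$. ∎

This will reduce the task to the following statement.

**Proposition 3** *Suppose that every member weighs at most $\delta$, and that some free transversal weighs at most $\rho$. Then a free transversal of weight at most $\rho^2$ can be found in time $2^{O(h\chi)}$.*

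Sections 4.2 and 4.3 prove Proposition 3 and work under its hypotheses.

### 4.2 Following a Vote

Call a set $U$ *good* if it is free and contains a transversal of weight at most $\rho$. For a good $U$, $\mathrm{greedy}(U)$ is an acceptable answer. A vertex $u\in U$ is *needed* if $U\setminus\{u\}$ is not good. A vertex $v\notin U$ is *blocked* if $U\cup\{v\}$ is not good. We write $[\cdot]$ for the indicator of a statement.

**Lemma 4** *Let $U$ be good. Every needed $u$ has a distribution $\mu_u$ over edges with $\mu_u(z)\le w(z)$ for all $z\in U\setminus\{u\}$. Every blocked $v$ has a member $R_v$ with $R_v\setminus U=\{v\}$. For all such $u$ and $v$,*

$$\mu_u(v)+[u\in R_v]\ \ge\ 1-\delta.\tag{2}$$

*Proof.* The set $U\setminus\{u\}$ is free but not good, so Lemma 1 gives $\mu_u$. The set $U\cup\{v\}$ can fail to be good only by containing a member, which gives $R_v$.

Since $R_v$ meets every edge, $\sum_{z\in R_v}\mu_u(z)\ge1$. If $u\notin R_v$, the terms with $z\ne v$ total at most $w(R_v)\le\delta$. ∎

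**The walk.** A *state* is a pair $(I,O)$ of disjoint vertex sets, initially empty. Other vertices are *undecided*. A set $U$ *extends* the state if $I\subseteq U\subseteq V\setminus O$. A member is *live* if it avoids $O$.

Every edge and every member, live or not, is a *voter*. An edge votes "out" on its own vertices and "in" on all others. A member votes "in" on its own vertices and "out" on all others.

We keep three kinds of masses, all initially 1: $\alpha$ on edges, $\beta$ on live members, and $\gamma$ on voters. Let $a(v)$ be the fraction of the $\alpha$-mass on edges containing $v$. Let $b(v)$ be the fraction of the $\beta$-mass on live members containing $v$.

We also keep a counter $P$, initially 0, and two sets $D^+,D^-$, initially empty. Decided vertices receive a score $s(v)$, extended additively to sets. Put $\Gamma=10h/\delta$. A round goes as follows.

1. Stop if no member is live, or $P\ge40h$, or $s(D^+)\ge\Gamma$, or $s(D^-)\ge\Gamma$.
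2. Select the first vertex $v$ that belongs to a live member and satisfies
$$a(v)\ge\frac{w(v)}{2\delta}+\frac1{2n}.\tag{3}$$
3. If $v$ is undecided, its *default* is the option supported by at least half of the $\gamma$-mass, with ties going to "in". Let $q(v)=a(v)$ if the default is "in", and $q(v)=\max(b(v),1/n)$ otherwise. Set $s(v)=\lfloor\log(1/q(v))\rfloor$. Put $v$ in $I$ ("in") or in $O$ ("out"), either following the default or *departing* from it. On a departure, halve the $\gamma$-mass of each voter that supported the default. In addition, on a departure:
   - if $v$ went to $I$, add it to $D^+$ and multiply $\beta(R)$ by $2^{s(v)}$ for every live $R\ni v$;
   - if $v$ went to $O$, add it to $D^-$ and multiply $\alpha(E)$ by $2^{s(v)}$ for every edge $E\ni v$.
4. If $v\in I$, whether newly or not, add $a(v)$ to $P$ and then halve $\alpha(E)$ for every edge $E\ni v$.

Step 2 is always possible. Summed over a live member, the left side of (3) is at least 1 and the right side is at most 1. Every round decides a vertex or increases $P$ by at least $1/(2n)$, so a run has $O(nh)$ rounds.

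The only choices are in step 3. The *canonical run* follows the default whenever some good set extends the resulting state. By induction, each of its states is extended by a good set. We will show that this run can be guessed cheaply. The first step is a weighted majority argument [Littlestone and Warmuth, 1994].

**Lemma 5** *Let $U$ be any good set extending a state of the canonical run. Then all vertices of $D^+$ are needed and all vertices of $D^-$ are blocked. Moreover, $d=|D^+|+|D^-|$ is at most $9h$.*

*Proof.* Changing $U$ at a departure vertex gives a set that extends the state which the default would have produced at that time. This set is not good, by the definition of the run. This proves the first claim.

Say that a voter *errs* at a departure if it supported the default. Suppose that $D^+$ and $D^-$ are nonempty. Draw $u\in D^+$ and $v\in D^-$ uniformly and independently, and let $\pi=\Pr[u\in R_v]$.

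Consider an edge drawn from $\mu_u$. Every departure vertex belongs to a member and so weighs at most $\delta$. The expected number of errors of the edge on $D^+$ is therefore at most $1+\delta|D^+|$. By (2), its expected number of errors on $D^-$ is at most $(\pi+\delta)|D^-|$.

The member $R_v$ errs once on $D^-$, and on average $(1-\pi)|D^+|$ times on $D^+$. Now

$$\min\big(\pi|D^-|,(1-\pi)|D^+|\big)\le\sqrt{\pi(1-\pi)|D^+||D^-|}\le d/4 .$$

So some voter errs at most $1+(1/4+\delta)d$ times. If exactly one of $D^+,D^-$ is empty, the voter associated with the other set gives the same bound.

Each departure multiplies the total $\gamma$-mass by at most $3/4$. Hence

$$2^{-1-(1/4+\delta)d}\le2^h(3/4)^d .$$

Since $\log(4/3)>0.41$, we get $0.15\,d\le h+1$, and so $d\le9h$. ∎

A departure at most doubles the total $\alpha$-mass and the total $\beta$-mass. Step 4 multiplies the total $\alpha$-mass by $1-a(v)/2\le2^{-a(v)/2}$.

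Let $c(v)$ count the executions of step 4 with $v\in I$, and extend $c$ additively to sets. Then $\alpha(E)=2^{s(D^-\cap E)-c(E)}$ for every edge, and $\beta(R)=2^{s(D^+\cap R)}$ for every live member. No single mass exceeds the total. Since $h+d\le10h$, the canonical run always satisfies

$$s(D^+\cap R)\le10h\quad\text{for every live member }R,\tag{4}$$

$$s(D^-\cap E)\le10h+c(E)-P/2\quad\text{for every edge }E.\tag{5}$$

Summing (3) over the executions of step 4 also gives

$$\sum_{v\in I}c(v)w(v)\le2\delta P.\tag{6}$$

**Lemma 6** *A list of runs containing the canonical one can be generated in time $2^{O(h/\delta)}$.*

*Proof.* Consider the random run that departs at $v$ with probability $q(v)/2$. A departure has probability at least $2^{-s(v)-2}$. Following the default has probability $1-q(v)/2\ge2^{-q(v)}$. We bound these exponents along the canonical run.

Every score is at most $h+1$, so $s(D^+)+s(D^-)\le2\Gamma+2h+2$.

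The values $q(v)$ at followed "in" defaults sum to at most $P\le40h+1$.

A followed "out" default multiplies the total $\beta$-mass by $1-b(v)\le2^{-b(v)}$. This total starts at most $2^h$, is doubled at most $9h$ times, and is at least 1 while a member is live. Allowing 1 for the last round, the corresponding values $b(v)$ sum to at most $10h+1$. The corresponding values $q(v)$ therefore sum to at most $10h+2$.

The canonical run thus has probability at least $2^{-(2\Gamma+70h+5)}\ge2^{-3\Gamma}$. Explore the tree of runs, discarding prefixes of smaller probability. For each number of decisions, at most $2^{3\Gamma}$ prefixes remain. ∎

When the walk stops, either an answer is at hand or a single distribution describes a good set on all undecided vertices.

**Lemma 7** *At the end of the canonical run, one of $\mathrm{greedy}(V\setminus O)$ and $\mathrm{greedy}(I)$ is a free transversal of weight at most $\rho^2$, or some good $U$ extending the state satisfies one of the following conditions.*

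- **(A)** *There is a distribution $\mu$ over edges such that, for every undecided $v$, $\mu(v)\ge1-2\delta$ if $v\notin U$, and $\mu(v)\le w(v)$ if $v\in U$.*
- **(B)** *There is a distribution $\nu$ over members such that, for every undecided $v$, $\nu(v)\ge1-2\delta$ if $v\in U$, and $\nu(v)=0$ if $v\notin U$.*

*Proof.* We take the four stopping conditions in turn.

If no member is live, $V\setminus O$ is good.

If $P\ge40h$, then (5) gives $c(E)\ge P/4$ for every edge. So $4c/P$ is a fractional transversal in $I$. By (6), its weight is at most $8\delta\le1$. The set $I$ is free because a good set contains it, so $\mathrm{greedy}(I)$ is as required.

If $s(D^+)\ge\Gamma$, let $U$ be a maximal good set extending the state, and put

$$\mu=\sum_{u\in D^+}\frac{s(u)}{s(D^+)}\,\mu_u .$$

Since $D^+\subseteq I$, every undecided $v\in U$ has $\mu(v)\le w(v)$. An undecided $v\notin U$ is blocked by maximality, and $R_v$ is live. By (4), $s(D^+\cap R_v)\le\delta\,s(D^+)$. Averaging (2) over $u$ gives $\mu(v)\ge1-2\delta$. This is (A).

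If $s(D^-)\ge\Gamma$, let $U$ be a minimal good set extending the state. Let $\nu$ be the distribution of $R_v$ when $v\in D^-$ is drawn with probability $s(v)/s(D^-)$. These members lie in $U\cup O$, so $\nu$ vanishes on undecided vertices outside $U$. An undecided $u\in U$ is needed by minimality, and $I\subseteq U\setminus\{u\}$. Averaging (5) over $\mu_u$ and using (6),

$$\sum_{v\in D^-}s(v)\mu_u(v)\le10h+2\delta P-P/2\le\delta\,s(D^-).$$

Averaging (2) over $v$ now gives $\nu(u)\ge1-2\delta$. This is (B). ∎

### 4.3 Completing the Walk

In both remaining cases we describe a procedure that asks *queries* "is $v\in U$?" and occasionally receives a *hint*. We then show that a small sample from the distribution answers all its queries correctly. The algorithm guesses the sample and the hints. It never computes $U$, $\mu$ or $\nu$.

Let $j$ be the least positive even integer with

$$4\Lambda h\,(8\delta)^{j/2}<1.\tag{7}$$

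We have $\log(4\Lambda h)=O(\chi\log h)$ and $\log(1/(8\delta))\ge(\varepsilon/4)\log h$. Hence $j=O(\chi)$.

**Lemma 8** *In case (A), a good set can be found from $(I,O)$ among $2^{O(h\chi)}$ candidates, each computed in polynomial time.*

*Proof.* Fix a minimal transversal $S\subseteq U$ of weight at most $\rho$. Start with $C=V\setminus O$ and $K=I$. We maintain $S\subseteq C$ and $K\subseteq U$. Call a member *active* if it is contained in $C$.

While a member is active, take the first vertex $v\notin K$ that lies in an active member. It exists because $K$ is free, and it is undecided.

- If $v$ lies in at least a fraction $1/\Lambda$ of the active members, query it. Add it to $K$ if $v\in U$, and delete it from $C$ otherwise.
- If it lies in a smaller fraction and $v\notin S$, delete it from $C$.
- If it lies in a smaller fraction and $v\in S$, receive the hint $(v,E)$, where $E$ is a private edge of $v$ for $S$. Delete $E\setminus\{v\}$ from $C$ and add $v$ to $K$.

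After at most $n$ steps, $C$ is free and contains $S$, so it is good. After a hint, all active members contain $v$, so their number has dropped by a factor of more than $\Lambda$. There are thus at most $\chi+1$ hints.

Each negative answer removes at least a fraction $1/\Lambda$ of the active members. So there are at most $\Lambda h+1$ negative answers.

Positive answers may be numerous, but their total weight is bounded. Split the procedure into at most $h+1$ periods, according to the integer part of the logarithm of the number of active members. Suppose that a period starts with $M$ active members. Every vertex queried during it lies in at least $M/(2\Lambda)$ of them, and their weights sum to at most $M\delta$. So the vertices queried in that period weigh at most $2\Lambda\delta$. All queried vertices together weigh at most $2\Lambda\delta(h+1)$.

Fix this execution. Draw $j$ edges independently from $\mu$, and answer "$v\notin U$" exactly when at least $j/2$ of them contain $v$. For a queried $v\notin U$, the error probability is at most $2^j(2\delta)^{j/2}=(8\delta)^{j/2}$. A queried $v\in U$ has $w(v)\le\delta$, so its error probability is at most

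$$2^jw(v)^{j/2}\le\frac{w(v)}{\delta}\,(4\delta)^{j/2}.$$

These probabilities sum to at most $(\Lambda h+1+2\Lambda(h+1))(8\delta)^{j/2}$, which is less than 1 by (7). So some $j$ edges answer every query correctly.

Guess these edges and the hints. The hints tell the second case from the third, so the whole execution can be replayed. There are $N^{O(j+\chi)}$ guesses. ∎

**Lemma 9** *In case (B), a free transversal of weight at most $\rho^2$ can be found from $(I,O)$ in time $2^{O(h\chi)}$.*

*Proof.* Fix a maximal free set $U^*$ with $U\subseteq U^*\subseteq V\setminus O$. Start with $A=\emptyset$ and $Q=O$. We maintain $A\subseteq U^*$ and $Q\cap U=\emptyset$. Call an edge *uncovered* if it avoids $A$, and let $f(v)$ be the fraction of uncovered edges that contain $v$.

While an edge is uncovered, take the first $v\notin Q$ with $f(v)>0$ and $w(v)\le\rho f(v)$. It exists because $U$ contains a transversal of weight at most $\rho$, on which $f$ sums to at least 1. Apply the first suitable case.

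- If $v\in I$, add it to $A$.
- If $f(v)\ge1/\Lambda$, query it. Add it to $A$ if $v\in U$, and to $Q$ otherwise.
- If $v\in U^*$, add it to $A$.
- Otherwise, by maximality, some member $R$ has $R\setminus U^*=\{v\}$. Receive the hint $(v,R)$. Add $R\setminus\{v\}$ to $A$ and add $v$ to $Q$.

After at most $n$ steps, $A$ is a free transversal. After a hint, every uncovered edge contains $v$, because it meets $R$. The number of uncovered edges has then dropped by a factor of more than $\Lambda$, so there are at most $\chi+1$ hints.

Suppose that a step reduces the number of uncovered edges from $r$ to $r'$. It adds weight at most $\rho(r-r')/r$. This holds by the choice of $v$ when a single vertex is added. For a hint, it holds because $w(R)\le\delta\le1-1/\Lambda$. Since $(r-r')/r\le\sum_{i=r'+1}^{r}1/i$, we obtain $w(A)\le\rho^2$.

Queried vertices are undecided, and at most $\Lambda h+1$ answers are positive. Draw $j$ members independently from $\nu$, and answer "$v\in U$" exactly when one of them contains $v$. No vertex outside $U$ receives a wrong answer. By (7), the probability of any error is at most $(\Lambda h+1)(2\delta)^j<1$. Guess $j$ suitable members and the hints, and replay the execution. ∎

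### 4.4 Putting the Steps Together

*Proof of Proposition 3.* Generate the runs of Lemma 6, which fits in the time allowed since $1/\delta=O(\chi)$. For each final state, collect three kinds of candidates: the two greedy answers of Lemma 7, the greedy answers on the sets of Lemma 8, and the sets produced in Lemma 9. Abandon any computation that cannot proceed. By these three lemmas, the canonical run supplies a free transversal of weight at most $\rho^2$. ∎

*Proof of Theorem 1.* By Lemma 2, it suffices to give an extension algorithm. Let

$$B'=B\max\big(1,\rho/(g\delta)\big).$$

For each pair $(Z,W)$ of Lemma 3, delete $Z$ from $V$ and from all edges, and discard the members that meet $Z$. The remaining members are still transversals. Set $w'=0$ on $W$ and $w'=\rho w/B'$ elsewhere, and run the algorithm of Proposition 3 with $w'$. Accept any free transversal of original weight at most $2B+\rho B'$.

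Suppose that $S$ is a free transversal with $w(S)\le B$. For the right pair, $S$ survives and $w'(S)\le\rho$. Every remaining member has $w'(R)\le\rho B/(gB')\le\delta$. Proposition 3 therefore returns a transversal $A$ with $w'(A)\le\rho^2$ that contains no remaining member. It avoids $Z$, so it contains no discarded member either. Its original weight is at most $w(W)+\rho B'\le2B+\rho B'$.

Finally, $g\delta\ge h^{1/2-\varepsilon}\ge\rho^{1/2-\varepsilon}$, so $2B+\rho B'\le(2+\rho^{3/2+\varepsilon})B$. Each call takes time $2^{O(h\chi)}$, and the same bound holds for the first $k$ outputs together. ∎

## 5 On the Limits of Ranked Enumeration

We rely on two published lower bounds.

- Under ETH, the minimal transversals of a hypergraph cannot be listed in time $N^{o(\sqrt{\log N/\log\log N})}$, where $N$ is the combined size of input and output [Kobayashi *et al.*, 2026].
- For some constant $c_0>0$, approximating a smallest transversal of a hypergraph of size $s$ within a factor $c_0\log s$ is NP-hard [Dinur and Steurer, 2014].

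Transferring them to trees is routine. The encoding below is in the spirit of the NP-hardness proof of Barceló *et al.* [2020].

**Proposition 4** *Consider sufficient reasons given a decision tree $T$, and let $N=|T|+k$.*

1. *Under ETH, no $2^{|T|}$-ranked enumeration has time $N^{o(\sqrt{\log N/\log\log N})}$ for $k$ outputs.*
2. *For some constant $c>0$, no $(c\log|T|)$-ranked enumeration produces its first output in quasi-polynomial time, unless NP has quasi-polynomial algorithms.*

*Proof.* Let $\mathcal H$ have nonempty edges $E_1,\dots,E_p$. Use the features $V\cup\{u_1,\dots,u_p\}$ and the all-ones instance. The tree tests $u_1,u_2,\dots$ in turn and outputs 1 if all are 1. At the first $u_i$ equal to 0, it computes the disjunction of $E_i$. Its size is linear in that of $\mathcal H$, and its sufficient reasons are the minimal transversals of the sets $E_i\cup\{u_i\}$.

Give weight 1 to each vertex of $V$ and weight $2^{|T|}(|V|+1)$ to each $u_i$. These weights have polynomial bit length. Any $2^{|T|}$-ranked enumeration lists all minimal transversals of $\mathcal H$ before any reason containing some $u_i$. Stopping at the first such reason proves item 1.

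For item 2, the first output is a transversal of $\mathcal H$ within a factor $c\log|T|$ of the smallest. ∎

The bound on the number of trees in Corollary 1 cannot simply be dropped. The next proof adapts a reduction of Lawler *et al.* [1980].

**Proposition 5** *Unless NP has quasi-polynomial algorithms, the majoritary reasons given an arbitrary forest $F$ cannot be enumerated, in any order, with time for $k$ outputs quasi-polynomial in $|F|+k$.*

*Proof.* Take a CNF formula with $p\ge1$ clauses and $r\ge1$ variables. Introduce one feature per literal, and use the all-ones instance. The forest contains:

- one tree for the disjunction of each clause;
- $p$ copies of the conjunction of each complementary pair of features;
- $p(r-1)+1$ trees that always output 1.

There are $2pr+1$ trees, and a majority requires $p$ trees of the first two kinds. A term therefore implies a majority exactly when it contains a complementary pair or meets every clause.

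At most $r$ majoritary reasons contain a complementary pair. A reason without such a pair exists exactly when the formula is satisfiable. Asking for $r+1$ outputs thus decides satisfiability. ∎

## 6 Conclusion

We have shown that the sufficient reasons given a decision tree can be listed in order of weight, up to a factor $O(\log^{3/2+\varepsilon}|T|)$, in time whose exponent is optimal up to a constant under ETH. The time depends on the number of reasons requested rather than on the number that exist. The same holds for forests with a bounded number of trees and for the minimal transversals of arbitrary hypergraphs.

We have not obtained the optimal factor and the optimal time simultaneously. Proposition 2 achieves the factor $O(\log|T|)$ with a larger exponent, and it is open whether this trade-off is necessary. The constants in our analysis are large, and we make no claim about practical performance against MaxSAT solvers.
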